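# Sharp estimates for the price of control cost and control bounds in supremum-norm boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is to be approximated in the supremum norm by solutions of $-\Delta y+y=0$ in a smooth bounded domain, with the Neumann data as control and without state constraints. We determine how much is lost, compared with unrestricted controls, through a quadratic control cost of weight $\kappa\le1$ and a bound $|u|\le M$, $M\ge1$. Over the targets in the unit ball of $W^{2,\infty}$, the largest increase of the optimal value has the exact order $\kappa^{3/5}+M^{-2}$ in every dimension $n\ge2$. For a bound $\|u\|_{L^t}\le M$, $1<t<\infty$, and no control cost, the exact order is $M^{-6t/(3t-2)}$. No sign, source or active set condition is assumed, and the unrestricted problem need not have a solution.

**Keywords:** Boundary control, supremum norm, Tikhonov regularization, best approximation, total variation

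**AMS subject classification:** 49K20, 49K35, 41A25, 35J25

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain whose boundary $\Gamma$ is of class $C^\infty$. Our subject is the functional

$$J(y,u)=\|y-y_d\|_{C(\overline\Omega)}+\frac\kappa2\int_\Gamma u^2\,ds,\qquad\kappa\ge0,$$

where the state $y=y_u$ is determined by

$$Ly:=-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_\nu y=u\ \text{ on }\Gamma.\tag{1}$$

Targets and controls are taken from

$$\mathcal Y=\{y_d:\|y_d\|_{W^{2,\infty}(\Omega)}\le1\},\qquad U_{ad}=\{u\in L^\infty(\Gamma):|u|\le M\}.$$

We write $V(\kappa,M)$ for the optimal value of

$$(\mathcal P)\qquad\text{Minimize }J(y_u,u)\text{ over }u\in U_{ad},$$

and compare it with the best accuracy that unrestricted controls can approach,

$$\overline\delta=\inf\{\|y_u-y_d\|_{C(\overline\Omega)}:u\in L^\infty(\Gamma)\}.$$

Grund and Rösch [7] showed that $(\mathcal P)$ has a solution, which is unique for $\kappa>0$, and derived optimality conditions. Separately, they solved the problem without cost and bounds when $Ly_d$ has constant sign. We ask what connects the two problems: *how large must a control be to come within a given distance of $\overline\delta$, if no sign condition holds?*

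We prove that, for $0\le\kappa\le1$ and $M\ge1$,

$$c\,(\kappa^{3/5}+M^{-2})\le\sup_{y_d\in\mathcal Y}\big(V(\kappa,M)-\overline\delta\big)\le C\,(\kappa^{3/5}+M^{-2}).\tag{2}$$

We also treat the loss caused by an $L^t$ bound,

$$E_t(M)=\inf\{\|y_u-y_d\|_{C(\overline\Omega)}:u\in L^\infty(\Gamma),\ \|u\|_{L^t(\Gamma)}\le M\}-\overline\delta .$$

For $1<t\le\infty$ and $M\ge1$ it satisfies

$$c\,M^{-\alpha(t)}\le\sup_{y_d\in\mathcal Y}E_t(M)\le C\,M^{-\alpha(t)},\qquad\alpha(t)=\frac{6t}{3t-2},\quad\alpha(\infty)=2.\tag{3}$$

The positive constants depend only on $\Omega$ and $t$.

Numerical methods for supremum-norm functionals were developed by Prüfert and Schiela [13] and by Clason, Ito and Kunisch [3]. The unrestricted problem belongs to the theory of best harmonic approximation, see Hayman, Kershaw and Lyons [8], Gauthier and Zwick [5], and Khavinson and Shapiro [10]. It is known from [8] that a best approximant can be discontinuous at the boundary. The regularization estimates of Wachsmuth and Wachsmuth [16] and von Daniels [4] concern tracking in a Hilbert norm. They use a solution of the limit problem together with source or measure conditions. Rüland and Salo [14] bound the cost of approximating an exact solution on a subdomain. To our knowledge, no rate for $V(\kappa,M)-\overline\delta$ or $E_t(M)$ has been given for general targets.

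Section 2 collects the tools. In Section 3 we construct states with error $\overline\delta+O(\lambda^6)$ whose boundary values have total variation $O(\lambda^{-1})$. The argument uses the Lagrange multiplier of an auxiliary problem. Close to the support of the multiplier the boundary error is almost constant in the mean, and far from it the switching function is smooth. Section 4 gives targets which force the boundary values to form stripes of width $\lambda^3$ at mutual distance $\lambda$. Estimates (2) and (3) are deduced in Section 5.

## 2 Preliminary results

Constants $c,C>0$ depend only on $\Omega$, and on $t$ where an $L^t$ norm occurs. The numbers $r_0,\lambda_0>0$ are sufficiently small and depend only on $\Omega$. We put

$$d(x)=\operatorname{dist}(x,\Gamma),\qquad\Gamma(x,r)=\Gamma\cap B(x,r),\qquad\Omega_\rho=\{x\in\Omega:d(x)\ge\rho\}.$$

Derivatives of functions on $\Gamma$ are tangential, and $\operatorname{TV}(\sigma)$ is the total variation of $\sigma$ on $\Gamma$.

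For $s\in\Gamma$, let $\varphi_s$ parametrize $\Gamma$ near $s=\varphi_s(0)$ as a graph over its tangent plane, and let

$$\Phi_s(\xi)=\varphi_s(\xi')-\xi_n\nu(\varphi_s(\xi')),\qquad\xi=(\xi',\xi_n).$$

Then $d(\Phi_s(\xi))=\xi_n$ for small $\xi$ with $\xi_n\ge0$, the matrix $D\Phi_s(0)$ is orthogonal, and all derivatives of $\Phi_s$ are bounded uniformly in $s$. We write $B_r^+=\{|\xi|<r,\ \xi_n>0\}$.

### 2.1 State equation and Poisson kernel

We use the following classical results. The solution of $Ly=0$ with Dirichlet data $\sigma\in L^\infty(\Gamma)$ is $P\sigma(x)=\int_\Gamma K(x,s)\sigma(s)\,ds$, and $\|P\sigma\|_\infty=\|\sigma\|_\infty$. With $k(x,s)=d(x)|x-s|^{-n}$, the Poisson kernel $K$ and the Green function $G$ satisfy

$$c\,k\le K\le C\,k,\qquad0\le G(x,x')\le C\,d(x)|x-x'|^{1-n},\tag{4}$$

$$|\nabla_s^jK(x,s)|\le C_j\,k(x,s)|x-s|^{-j},\qquad|\nabla_x^jK(x,s)|\le C_j|x-s|^{1-n-j},\tag{5}$$

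see [9], [11]. The constants in (4) are uniform for uniformly smooth families of domains and for the operators $-\Delta+a$, $0\le a\le1$. By scaling, they are therefore uniform for the domains $\Phi_s(rD_0)$, $r\le r_0$, where $D_0$ is a fixed smooth domain. Green's formulas and the comparison principle extend to $P\sigma$ by bounded a.e. approximation of $\sigma$.

The map $\Lambda\sigma=\partial_\nu P\sigma$ is an invertible elliptic pseudodifferential operator of order one. Hence (see [15], Chapters 7 and 13)

$$\Lambda:W^{1,t}(\Gamma)\to L^t(\Gamma)\ \text{ is an isomorphism for }1<t<\infty.\tag{6}$$

The local regularity estimates for the Dirichlet and Neumann problems [6], [15], rescaled to balls of radius $r\le r_0$, give

$$\|\Lambda\sigma\|_\infty\le C\sum_{j=0}^2r^{j-1}\|\nabla^j\sigma\|_\infty,\tag{7}$$

$$|y_u(x)-y_u(x')|\le C\Big(\frac{|x-x'|}r\Big)^{1/2}\big(\|y_u\|_\infty+r\|u\|_\infty\big).\tag{8}$$

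For $y_d\in\mathcal Y$ we parametrize the error by its boundary values:

$$z=y_d-P(y_d|_\Gamma),\qquad w_\sigma=z+P\sigma .$$

Then $L(y_d-w_\sigma)=0$, $|Lw_\sigma|\le C$, $\|z\|_\infty\le2$ and $\|z\|_{C^1(\overline\Omega)}\le C$. Since smooth functions are dense in $C(\Gamma)$,

$$\overline\delta=\inf\{\|w_\sigma\|_\infty:\sigma\in C^\infty(\Gamma)\}\le1.\tag{9}$$

### 2.2 Growth of nonnegative functions

The first lemma is a boundary version of the quadratic growth estimate known from the obstacle problem, cf. [2].

**Lemma 1** *Let $v$ be the sum of a function in $W^{2,\infty}(\Omega)$ and a Poisson integral of bounded data. Suppose that $v\ge0$ and $|Lv|\le F$. Then, for $x\in\Omega$ and $r>0$, the boundary values of $v$ satisfy*

$$\int_{\Gamma(x,r)}v\,ds\le C\Big(Fr^{n+1}+r^n\frac{v(x)}{d(x)}\Big),\qquad\int_\Gamma\frac{k(x,s)}{|x-s|^2}\,v(s)\,ds\le C\Big(F+\frac{v(x)}{d(x)^2}\Big).$$

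*Proof.* For $r\le d(x)$ the set $\Gamma(x,r)$ is empty. Let $d(x)<r\le r_0$, and let $s\in\Gamma$ be nearest to $x$. Fix a smooth domain $D_0$ with $B_4^+\subset D_0\subset B_5^+$. The boundary of $\Phi_s(rD_0)$ contains $\Gamma(x,r)$. Green's representation in this domain and (4) give

$$v(x)\ge c\,d(x)r^{-n}\int_{\Gamma(x,r)}v\,ds-CF\,r\,d(x).$$

This is the first estimate. For $r>r_0$ we use $\Omega$ itself. The second estimate follows by summing the first over the radii $r=2^jd(x)$ with weights $d(x)r^{-n-2}$. □

### 2.3 Smoothing of boundary values

Fix a finite atlas $\{\varphi_a\}$ of $\Gamma$, a subordinate partition of unity $\{\zeta_a\}$, and an even mollifier $\beta\ge0$ with small support. For $\varepsilon\le r_0$ set

$$S_\varepsilon\sigma=\sum_a\zeta_a\cdot\big(\beta_\varepsilon*(\sigma\circ\varphi_a)\big)\circ\varphi_a^{-1}.$$

Then $S_\varepsilon\sigma(s)$ is an average of values of $\sigma$ on $\Gamma(s,\varepsilon)$, and

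$$\|\nabla^jS_\varepsilon\sigma\|_\infty\le C\varepsilon^{-j}\|\sigma\|_\infty\ \ (j\le2),\qquad\|\nabla S_\varepsilon\sigma\|_{L^1}\le C(\|\sigma\|_\infty+\operatorname{TV}(\sigma)).\tag{10}$$

As $S_\varepsilon$ preserves constants, we have for every $b\in\mathbb R$ and $\phi\in C^2(\Gamma)$

$$\int_{\Gamma(s,r)}|\nabla S_\varepsilon\sigma|\le\frac C\varepsilon\int_{\Gamma(s,r+\varepsilon)}|\sigma-b|,\tag{11}$$

$$\Big|\int_\Gamma\phi\,(S_\varepsilon\sigma-\sigma)\,ds\Big|\le C\varepsilon^2\int_\Gamma\|\phi\|_{C^2(\Gamma(s,\varepsilon))}\,|\sigma(s)-b|\,ds.\tag{12}$$

To obtain (12), move the convolution in each chart onto the product of $\phi\zeta_a$ with the surface element, and use that $\beta$ is even.

For $\rho\le r_0$ define

$$N_\rho(\sigma)=\max\Big\{\|\sigma\|_\infty,\ \max_{\Omega_\rho}|w_\sigma|\Big\}.$$

**Lemma 2** *Let $y_d\in\mathcal Y$ and $\sigma\in L^\infty(\Gamma)$.*

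*(i) $\|w_\sigma\|_\infty\le N_\rho(\sigma)+C\rho^2$.*

*(ii) If $\|w_\sigma\|_\infty\le\delta\le3$ and $\varepsilon\le\lambda_0$, then $\|w_{S_\varepsilon\sigma}\|_\infty\le\delta+C\varepsilon^2$. In particular, $\overline\delta\le\delta$.*

*Proof.* (i) In the layer $0<d<\rho$ we have $L(d(\rho-d))\ge1$. Compare $\pm w_\sigma$ there with $N_\rho(\sigma)+Cd(\rho-d)$.

(ii) Let $v=\delta\mp w_\sigma\ge0$. If $d(x)\ge2\varepsilon$, then (12) with $\phi=K(x,\cdot)$ and $b=\pm\delta$, together with (5) and Lemma 1, yields

$$|P(S_\varepsilon\sigma-\sigma)(x)|\le C_1\varepsilon^2\big(1+v(x)/d(x)^2\big).$$

Put $\rho=\varepsilon\max\{2,\sqrt{C_1}\}$. On $\Omega_\rho$ it follows that

$$\pm w_{S_\varepsilon\sigma}\le(\delta-v)+C_1\varepsilon^2+v=\delta+C_1\varepsilon^2 .$$

Since $|S_\varepsilon\sigma|\le\delta$, part (i) gives the estimate. The last assertion follows from (9). □

## 3 Construction of nearly optimal controls

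Throughout this section $y_d\in\mathcal Y$ is arbitrary.

### 3.1 Auxiliary problem

For $0<\lambda\le\lambda_0$ and $\lambda^3\le\rho\le r_0$ consider

$$(\mathcal P_{\lambda,\rho})\qquad\text{Minimize }N_\rho(\sigma)+\lambda^7\operatorname{TV}(\sigma)\text{ over }\sigma\in BV(\Gamma)\cap L^\infty(\Gamma).$$

A minimizing sequence is bounded in $BV\cap L^\infty$, so a subsequence converges in $L^1$. The map $P:L^1(\Gamma)\to C(\Omega_\rho)$ is continuous, and lower semicontinuity gives a solution $\sigma$. Comparison with $0$ shows that $\delta:=N_\rho(\sigma)\le2$.

### 3.2 Optimality system

Following [7], we treat $\delta$ as an additional variable. The pair $(\sigma,\delta)$ minimizes $\delta'+\lambda^7\operatorname{TV}(\sigma')$ over the convex set $\{(\sigma',\delta'):|\sigma'|\le\delta'\}$, subject to $\pm w_{\sigma'}-\delta'\le0$ in $C(\Omega_\rho)$. Slater's condition holds with $\delta'$ large. The convex multiplier rule ([12], Section 8.3) gives nonnegative measures $\mu_1,\mu_2$ on $\Omega_\rho$, supported in $\{w_\sigma=\delta\}$ and $\{w_\sigma=-\delta\}$ respectively, such that $(\sigma,\delta)$ minimizes

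$$\delta'+\lambda^7\operatorname{TV}(\sigma')+\int(w_{\sigma'}-\delta')\,d\mu_1+\int(-w_{\sigma'}-\delta')\,d\mu_2$$

over the same convex set. Put

$$\mu=\mu_1-\mu_2,\qquad Z=\operatorname{supp}\mu,\qquad g(s)=\int K(x,s)\,d\mu(x).$$

Letting $\delta'\to\infty$ gives $|\mu|(Z)\le1$. Taking $\delta'=\delta$ gives

$$\lambda^7\operatorname{TV}(\sigma)\le\lambda^7\operatorname{TV}(\sigma^*)+\int_\Gamma g\,(\sigma^*-\sigma)\,ds\qquad\text{whenever }|\sigma^*|\le\delta.\tag{13}$$

Let $x\in Z$ and $b_x=w_\sigma(x)=\pm\delta$. By Lemma 2(i), the function $v=\delta+C\rho^2\mp w_\sigma$ is nonnegative, and $v(x)=C\rho^2\le Cd(x)^2$. Lemma 1 therefore implies

$$\int_{\Gamma(x,r)}|\sigma-b_x|\,ds\le Cr^{n+1}\quad(r>0),\qquad\int_\Gamma\frac{k(x,s)}{|x-s|^2}\,|\sigma-b_x|\,ds\le C.\tag{14}$$

### 3.3 Estimate of the total variation

We need an alternative for zero sets. The idea is due to Yomdin [17], and a proof of this version is given in the Appendix.

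**Lemma 3** *Let $B$ be the unit ball of $\mathbb R^{n-1}$, and let $f\in C^6(\overline B)$ satisfy $|\nabla^6f|\le a$. Then $\|f\|_{C^2(\overline B)}\le Ca$, or the set $\{f>0\}$ has perimeter at most $C$ in $B$. Here $C$ depends only on $n$.*

**Theorem 1** *Every solution $\sigma$ of $(\mathcal P_{\lambda,\rho})$ satisfies $\operatorname{TV}(\sigma)\le C/\lambda$.*

*Proof.* If $\mu=0$, take $\sigma^*=0$ in (13). Otherwise it suffices to construct $\sigma^*$ with

$$|\sigma^*|\le\delta,\qquad\operatorname{TV}(\sigma^*)\le C/\lambda,\qquad\int_\Gamma g\,(\sigma^*-\sigma)\,ds\le C\lambda^6.\tag{15}$$

Choose a maximal $\lambda/2$-separated set $\{s_i\}\subset\Gamma$. It has at most $C\lambda^{1-n}$ points, and the sets $\Gamma_i=\Gamma(s_i,2\lambda)$ have bounded overlap. Take a smooth partition of unity $\theta_i\ge0$ with $\operatorname{supp}\theta_i\subset\Gamma(s_i,\lambda)$ and $|\nabla^j\theta_i|\le C\lambda^{-j}$ for $j\le2$. Define

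$$r_i=\max\{\lambda,\operatorname{dist}(s_i,Z)\},\qquad\omega_i=\min_{b\in\mathbb R}\int_{\Gamma_i}|\sigma-b|\,ds,\qquad m_i=\omega_i/r_i^2 .$$

• *A packing estimate.* We claim that

$$\sum_{|s_i-x|\le R}m_i\le CR^{n-1}\qquad\text{for }x\in Z,\ R\ge\lambda.\tag{16}$$

The indices in this sum satisfy $r_i\le R$. From the balls $B(s_i,r_i/10)$ select a disjoint family greedily, in order of decreasing radius. Assign each $i$ to a selected index $j$ such that the two balls meet and $r_j\ge r_i$. Then $|s_i-s_j|\le r_j/5$, and hence $r_i\ge4r_j/5$. If $x_j\in Z$ is nearest to $s_j$, then $\Gamma_i\subset\Gamma(x_j,4r_j)$. By (14), the indices assigned to $j$ contribute at most

$$Cr_j^{-2}\int_{\Gamma(x_j,4r_j)}|\sigma-b_{x_j}|\,ds\le Cr_j^{n-1}\le C\,|\Gamma(s_j,r_j/10)|.$$

The sets on the right are disjoint and lie in $\Gamma(x,2R)$. This proves (16).

Taking $R=\operatorname{diam}\Omega$ gives the first of the following estimates. Summing over dyadic radii $R\ge\max\{d(x),10\lambda\}$ gives the second:

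$$\sum_im_i\le C,\qquad\sum_{|s_i-x|>10\lambda}k(x,s_i)\,m_i\le C\quad(x\in Z).\tag{17}$$

• *Definition of $\sigma^*$.* Call $i$ *near* if $r_i\le10\lambda$. For the other indices put $\gamma_i=\int k(x,s_i)\,d|\mu|(x)$. By (5), the function $f_i(\xi')=g(\varphi_{s_i}(\lambda\xi'))$ satisfies $|\nabla^6f_i|\le C\gamma_i(\lambda/r_i)^6$ on $\overline B$. Call $i$ *flat* if the first alternative of Lemma 3 holds for $f_i$ with this bound, and *regular* otherwise. For flat indices,

$$\|\theta_ig\|_{C^2(\Gamma)}\le C\gamma_i\lambda^4r_i^{-6}.\tag{18}$$

For regular indices, $\{g>0\}$ has perimeter at most $C\lambda^{n-2}$ in $\Gamma(s_i,\lambda)$.

Let $\varepsilon_i=c_0\lambda r_i^2$, where $c_0=\min\{1/200,(\operatorname{diam}\Omega)^{-2}\}$. Then $\varepsilon_i\le\lambda$ for all $i$, and $\varepsilon_i\le\lambda^3/2\le\rho/2$ for near $i$. Set

$$\sigma^*=\sum_i\theta_i\sigma_i,\qquad\sigma_i=\begin{cases}\delta\,(1-2\cdot\mathbf 1_{\{g>0\}})&\text{if $i$ is regular},\\ S_{\varepsilon_i}\sigma&\text{if $i$ is near or flat}.\end{cases}$$

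Clearly $|\sigma^*|\le\delta$. The perimeter bound, (11) and (17) give

$$\operatorname{TV}(\sigma^*)\le C\sum_i\Big(\lambda^{n-2}+\frac{\omega_i}{\varepsilon_i}\Big)\le\frac C\lambda\Big(1+\sum_im_i\Big)\le\frac C\lambda .$$

It remains to bound the sum of the integrals $I_i=\int_\Gamma\theta_ig\,(\sigma_i-\sigma)\,ds$ from above.

• *Regular and flat indices.* If $i$ is regular, then $g\sigma_i=-\delta|g|\le g\sigma$, so $I_i\le0$. If $i$ is flat, (12) and (18) give

$$|I_i|\le C\varepsilon_i^2\gamma_i\lambda^4r_i^{-6}\omega_i\le C\lambda^6\gamma_im_i .$$

For flat $i$ we have $|s_i-x|>10\lambda$ for all $x\in Z$. Integrating the second estimate of (17) against $|\mu|$, we see that these indices contribute at most $C\lambda^6$.

• *Near indices.* Write $I_i=\int I_i(x)\,d\mu(x)$, where

$$I_i(x)=\int_\Gamma\theta_iK(x,\cdot)\,(S_{\varepsilon_i}\sigma-\sigma)\,ds,$$

and fix $x\in Z$. If $|s_i-x|>10\lambda$, then $\|\theta_iK(x,\cdot)\|_{C^2}\le C\lambda^{-2}k(x,s_i)$. By (12), $|I_i(x)|\le C\lambda^6k(x,s_i)m_i$, and these terms sum to at most $C\lambda^6$ by (17).

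The number of indices with $|s_i-x|\le10\lambda$ is bounded. For such $i$ and $s\in\Gamma_i$ we have $2\varepsilon_i\le d(x)\le|x-s|\le12\lambda$. Therefore

$$\|\theta_iK(x,\cdot)\|_{C^2(\Gamma(s,\varepsilon_i))}\le Ck(x,s)|x-s|^{-2},$$

and the left side vanishes for $s\notin\Gamma_i$. Now (12) with $b=b_x$ and the second estimate of (14) give $|I_i(x)|\le C\lambda^6$. Integration against $|\mu|$ completes the proof of (15). □

### 3.4 Upper bound

**Theorem 2** *For every $y_d\in\mathcal Y$ and $0<\lambda\le\lambda_0$ there is a control $u_\lambda\in L^\infty(\Gamma)$ with*

$$\|y_{u_\lambda}-y_d\|_{C(\overline\Omega)}\le\overline\delta+C\lambda^6,\qquad\|u_\lambda\|_{L^t(\Gamma)}\le C_t\,\lambda^{2/t-3}\quad\text{for all }1<t\le\infty.$$

*Proof.* Fix $\rho=\lambda^3$. For $0<\ell\le\lambda$, let $\sigma_\ell$ be a solution and $W(\ell)$ the optimal value of $(\mathcal P_{\ell,\rho})$. By Theorem 1,

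$$W(\ell)\le W(\ell/2)+\ell^7\operatorname{TV}(\sigma_{\ell/2})\le W(\ell/2)+C\ell^6 .$$

By (9), $\limsup_{\ell\to0}W(\ell)\le\overline\delta$. Summing over $\ell=2^{-j}\lambda$ gives $N_\rho(\sigma_\lambda)\le W(\lambda)\le\overline\delta+C\lambda^6$.

Put $\tilde\sigma=S_\rho\sigma_\lambda$. The two parts of Lemma 2 yield $\|w_{\tilde\sigma}\|_\infty\le\overline\delta+C\lambda^6$. By (10) and Theorem 1,

$$\|\nabla\tilde\sigma\|_{L^1}\le C\lambda^{-1},\qquad\|\nabla\tilde\sigma\|_\infty\le C\lambda^{-3},\qquad\text{hence}\quad\|\nabla\tilde\sigma\|_{L^t}\le C\lambda^{2/t-3}.$$

The function $y_d-w_{\tilde\sigma}$ is the state of the control $u_\lambda=\partial_\nu(y_d-z)-\Lambda\tilde\sigma$, whose first term is bounded by $C$. For $t<\infty$ we apply (6). For $t=\infty$ we apply (7) with $r=\rho$, and (10). □

## 4 Particular targets

### 4.1 Targets which force stripes

A *generation* of scale $\lambda$ and density $\vartheta\in(0,1]$ is a $10\lambda$-separated subset of $\Gamma$ with at least $\vartheta\lambda^{1-n}$ points. We use two configurations.

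**(A)** There is one generation, a maximal $10\lambda$-separated subset of $\Gamma$, where $\lambda\le\lambda_0$. Here $\vartheta=c$.

**(B)** Choose a convergent sequence $a_j\in\Gamma$, $j\ge j_0$, such that the balls $B(a_j,4j^{-2})$ are disjoint, with $j_0$ large. Generation $j$ has scale $\lambda=2^{-j}$ and is a maximal $10\lambda$-separated subset of $\Gamma(a_j,j^{-2})$. Here $\vartheta=cj^{-2(n-1)}$.

In either case denote the points by $s_i$ and their scales by $\lambda_i$. Define cells and stripes by

$$Q_i(a)=\Phi_{s_i}\big(\overline{B^+_{a\lambda_i}}\big),\qquad\Sigma_i=\varphi_{s_i}\big(\{|\xi'|<\lambda_i/4,\ |\xi_1|<\lambda_i^3\}\big).$$

The cells $Q_i(4)$ are disjoint, and $|\Sigma_i|$ is comparable to $\lambda_i^{n+1}$.

Let $p_i=P\mathbf 1_{\Sigma_i}$. Let $0\le\chi_i\le1$ be a cutoff function at scale $\lambda_i$ which equals $1$ on $Q_i(1/2)$ and vanishes on $\overline\Omega\setminus Q_i(1)$. Fix $x_0\in\Omega$ and $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1=\psi(x_0)$, independently of the configuration. All scales are so small that the cells stay away from $\operatorname{supp}\psi$. Set

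$$y_d=1-2\psi+\sum_i(1-\chi_i)p_i,\qquad\overline y=\sum_ip_i .\tag{19}$$

**Lemma 4** *The targets (19) satisfy $\|y_d\|_{W^{2,\infty}(\Omega)}\le C_*$, with $C_*$ independent of $\lambda$ and $j_0$. Moreover, $y_d=1$ on $\Gamma$ and $\overline\delta\le1$.*

*Proof.* Each $(1-\chi_i)p_i$ is smooth on $\overline\Omega$ and vanishes on $\Gamma$. By (5), its derivatives of order at most two are bounded by

$$C\lambda_i^{n+1}(\lambda_i+|x-s_i|)^{-n-1}.$$

The sum of these bounds over one generation is at most $C$. It is at most $C(\lambda/R)^2$ if $x$ has distance at least $R$ from that generation. In (B), a point $x$ belongs to at most one ball $B(a_j,4j^{-2})$, so the total is at most $C+C\sum_jj^44^{-j}$. This proves the first two assertions.

The function $y_d-\overline y=1-2\psi-\sum_i\chi_ip_i$ takes values in $[-1,1]$. Lemma 2(ii), applied to $y_d/C_*$, gives $\overline\delta\le1$. □

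**Theorem 3** *Let $y_d$ be given by (19), and suppose that its configuration contains a generation of scale $\lambda$ and density $\vartheta$. If $u\in L^\infty(\Gamma)$ satisfies $\|y_u-y_d\|_{C(\overline\Omega)}\le\overline\delta+\vartheta\lambda^6$, then*

$$\|u\|_{L^t(\Gamma)}^t\ge c\,\vartheta\,\lambda^{2-3t}\qquad\text{for }1<t<\infty.$$

*Proof.* Put $\eta=\vartheta\lambda^6$, $y=y_u$, $h=y-\overline y$ and $H=h+\eta\cosh x_1$. Then $Lh=LH=0$ and $|y|+|h|\le C$. From $|y-y_d|\le1+\eta$ we obtain

$$y+\eta\ge0\ \text{ on }\Gamma,\qquad H\ge0\ \text{ outside }\operatorname{supp}\psi\cup\bigcup_iQ_i(1),\qquad H(x_0)\le C\eta.\tag{20}$$

• *Smallness of $h$ around many cells.* Choose a smooth function $f\ge0$ on $\Gamma$ with $f=2\lambda_i$ on $\Gamma(s_i,5\lambda_i)$. In (A) take $f=2\lambda$. In (B) take $f=\sum_j2^{1-j}f_j$, where $f_j$ is a cutoff at scale $j^{-2}$, equal to $1$ on $\Gamma(a_j,2j^{-2})$ and supported in $\Gamma(a_j,4j^{-2})$. In both cases $f$ is small, and bounded in every $C^l$ uniformly in $\lambda$ and $j_0$. Hence the domains

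$$\Omega'=\Omega\setminus\{s-\tau\nu(s):s\in\Gamma,\ 0<\tau\le f(s)\}$$

are uniformly smooth and contain $\operatorname{supp}\psi$.

By (20), $H\ge0$ on $\partial\Omega'$. The lower bound (4) for $\Omega'$ at the point $x_0$ gives $\int_{\partial\Omega'}H\le C\eta$. The points $X_i=s_i-2\lambda_i\nu(s_i)$ lie on $\partial\Omega'$, and $H\ge0$ in $B(X_i,\lambda_i/2)$. Harnack's inequality implies

$$\sum_i\lambda_i^{n-1}H(X_i)\le C\eta .$$

Consequently $H(X_i)\le C\lambda^6$ for at least $\frac12\vartheta\lambda^{1-n}$ points of the given generation. Fix such an index $i$.

Let $D_1$ be a fixed smooth domain with $B_3^+\setminus\overline{B_{3/2}^+}\subset D_1\subset B_4^+\setminus\overline{B_1^+}$, and let $D=\Phi_{s_i}(\lambda D_1)$. We have $H\ge0$ on $D$ and $\operatorname{dist}(X_i,\partial D)\ge c\lambda$. The two Poisson kernel bounds in (4) for $D$ give

$$\int_DH\le C\lambda\int_{\partial D}H\le C\lambda^nH(X_i),\qquad\text{and so}\qquad\int_D|h|\le C\lambda^{n+6}.\tag{21}$$

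• *Two moments of the boundary values.* In the coordinates $\xi$ of $\Phi_{s_i}$ we have $L=-\partial_n^2-b(\xi)\partial_n+L'$, where $L'$ contains only tangential derivatives. For $m\in\{0,2\}$ define

$$q_m(\xi)=\sum_{l=1}^9\xi_n^l\,q_{m,l}(\xi'),\qquad q_{m,1}=\xi_1^m .$$

The remaining coefficients are determined recursively by requiring that the Taylor coefficients of $Lq_m$ in $\xi_n$ vanish up to order seven. In particular, $q_{m,2}=-\frac12b(\xi',0)\xi_1^m$. Thus

$$|q_m|\le C|\xi|^{m+1},\qquad|\nabla q_m|\le C|\xi|^m,\qquad|Lq_m|\le C\xi_n^8 .$$

Let $0\le\zeta\le1$ be a cutoff at scale $\lambda$ which equals $1$ on $Q_i(3/2)$ and vanishes on $\overline\Omega\setminus Q_i(3)$. Then $|L(\zeta q_m)|\le C\lambda^8+C\lambda^{m-1}\mathbf 1_D$ a.e. in $Q_i(3)$. Green's formula and (21) yield

$$\Big|\int_\Gamma(y-\mathbf 1_{\Sigma_i})\,\zeta\,\xi_1^m\,ds\Big|=\Big|\int_\Omega h\,L(\zeta q_m)\,dx\Big|\le C\lambda^{n+5+m}.$$

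Regard $\Theta=\zeta\,(y+\eta)|_\Gamma$ as a function of $\xi'\in\mathbb R^{n-1}$. It is nonnegative by (20). Since $\lambda$ is small and $\xi_1^2\le\lambda^6$ on $\Sigma_i$, the last estimate gives

$$\int\Theta\,d\xi'\ge c\lambda^{n+1},\qquad\int\xi_1^2\,\Theta\,d\xi'\le C\lambda^{n+7}.\tag{22}$$

• *Concentration.* Let $a=A\lambda^3$, with $A$ a sufficiently large constant. By (22), at least three quarters of the mass of $\Theta$ lie in $\{|\xi_1|<a\}$. With $U=\{|\xi_1|<3a,\ |\xi'|<3\lambda\}$ it follows that

$$c\lambda^{n+1}\le\int_{|\xi_1|<a}\big(\Theta(\xi')-\Theta(\xi'+2ae_1)\big)\,d\xi'\le2a\int_U|\partial_1\Theta|\,d\xi' .$$

We have $|U|\le C\lambda^{n+1}$ and $|\partial_1\Theta|\le|\partial_1y|+C/\lambda$. Therefore

$$\int_U|\partial_1y|\,d\xi'\ge c\lambda^{n-2}-C\lambda^n\ge c\lambda^{n-2}.$$

Hölder's inequality gives $\int_U|\partial_1y|^t\,d\xi'\ge c\lambda^{n+1-3t}$. We sum over the selected cells, which are disjoint, and apply (6). □

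### 4.2 A smooth target for pointwise bounds

**Theorem 4** *There is a target $y_d\in C_c^\infty(\Omega)$ such that, for all small $\eta>0$, every $u\in L^\infty(\Gamma)$ with $\|y_u-y_d\|_{C(\overline\Omega)}\le\overline\delta+\eta$ satisfies $\|u\|_\infty\ge c\eta^{-1/2}$.*

*Proof.* Choose $x^+,x^-\in\Omega$ close to two different points of one component of $\Gamma$. By (4), the quotient $K(x^+,\cdot)/K(x^-,\cdot)$ is not constant on that component. Hence, for some $b>0$, the function $g=K(x^+,\cdot)-bK(x^-,\cdot)$ has a zero $s_0$ with $\nabla g(s_0)\ne0$.

Let $\overline\sigma=-\operatorname{sign}g$. Take $\psi_\pm\in C_c^\infty(\Omega)$ with disjoint supports and $0\le\psi_\pm\le1=\psi_\pm(x^\pm)$, and put

$$y_d=\psi_+(1-P\overline\sigma)-\psi_-(1+P\overline\sigma).$$

Then $w_{\overline\sigma}=y_d+P\overline\sigma$ satisfies $|w_{\overline\sigma}|\le1$ and $w_{\overline\sigma}(x^\pm)=\pm1$. After scaling, Lemma 2(ii) gives $\overline\delta\le1$.

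For $u$ as in the statement let $\sigma=-y_u|_\Gamma$, so that $|w_\sigma|\le1+\eta$. Then

$$\int_\Gamma g\,(\sigma-\overline\sigma)\,ds=w_\sigma(x^+)-b\,w_\sigma(x^-)-(1+b)\le(1+b)\eta .$$

Thus $\int_\Gamma|g|\,(1+\eta+\sigma\operatorname{sign}g)\,ds\le C\eta$, and the integrand is nonnegative.

Near $s_0$ use coordinates $(\tau,\xi'')$ on $\Gamma$ with $\tau=g$. Let $a=A\sqrt\eta$. The mean of

$$2+2\eta+\sigma(\tau,\xi'')-\sigma(-\tau,\xi'')$$

over $a<\tau<2a$ and over $\xi''$ in a fixed small ball is at most $C\eta/a^2$. For a large constant $A$ this is at most $1$. So there are two points at distance at most $Ca$ where the values of $y_u$ differ by at least $1$. By (8),

$$1\le C(a/r)^{1/2}(1+r\|u\|_\infty).$$

Taking for $r$ a large fixed multiple of $a$, we obtain $\|u\|_\infty\ge c/a$. □

## 5 Results for $(\mathcal P)$

Multiplying $y_d$ and $u$ by a positive constant multiplies the tracking error and $\overline\delta$ by the same constant. We may therefore normalize the targets of Section 4 so that they belong to $\mathcal Y$, which changes only the constants.

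**Corollary 1** *Estimate (3) holds for $1<t\le\infty$ and $M\ge1$. Moreover, there is one target $y_d\in\mathcal Y$ for which*

$$\lim_{M\to\infty}\frac{\log E_t(M)}{\log M}=-\alpha(t)\qquad\text{for all }1<t\le\infty,$$

*and there is a target in $\mathcal Y\cap C_c^\infty(\Omega)$ with $cM^{-2}\le E_\infty(M)\le CM^{-2}$ for all $M\ge1$.*

*Proof.* Since $E_t\le1$ and $E_t$ is nonincreasing, it suffices to consider large $M$. Note that $\alpha(t)=6/(3-2/t)$. For the upper bound use Theorem 2 with $C_t\lambda^{2/t-3}=M$. For the lower bound with $t<\infty$ use Theorem 3 in configuration (A), with $\lambda^{2/t-3}$ a large fixed multiple of $M$. Theorem 4 gives the lower bound for $t=\infty$ and the last assertion.

Now take configuration (B), with $\lambda_j=2^{-j}$ and $\vartheta_j=cj^{-2(n-1)}$. For $t<\infty$ choose the smallest $j$ for which the lower bound $c\vartheta_j\lambda_j^{2-3t}$ of Theorem 3 exceeds $M^t$. Then

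$$E_t(M)\ge c\,\vartheta_j\lambda_j^6=M^{-\alpha(t)+o(1)}.$$

For $t=\infty$ use $E_\infty(M)\ge E_{t'}(|\Gamma|^{1/t'}M)$ for finite $t'$, and $\alpha(t')\to2$ as $t'\to\infty$. □

**Corollary 2** *Estimate (2) holds for $0\le\kappa\le1$ and $M\ge1$. If $\kappa>0$ is sufficiently small and $M\ge\kappa^{-3/10}$, the optimal controls $\overline u$ of $(\mathcal P)$ satisfy*

$$c\,\kappa^{-1/5}\le\sup_{y_d\in\mathcal Y}\|\overline u\|_{L^2(\Gamma)}\le C\,\kappa^{-1/5}.$$

*Proof.* Let $\lambda=\max\{\kappa^{1/10},(C_\infty/M)^{1/3}\}$. If $\lambda\le\lambda_0$, the control $u_\lambda$ of Theorem 2 is admissible, and

$$V(\kappa,M)-\overline\delta\le C(\lambda^6+\kappa\lambda^{-4})\le C\lambda^6\le C(\kappa^{3/5}+M^{-2}).$$

If $\lambda>\lambda_0$, the control $u=0$ gives the same bound.

Since $V(\kappa,M)-\overline\delta\ge E_\infty(M)$, the supremum in (2) is at least $cM^{-2}$. For $\kappa>0$ take configuration (A) with $\lambda=\lambda_0\kappa^{1/10}$. By Theorem 3, every control has either tracking error at least $\overline\delta+c\lambda^6$ or cost $\frac\kappa2\|u\|_{L^2}^2\ge c\kappa\lambda^{-4}$. In both cases $J-\overline\delta\ge c\kappa^{3/5}$. This proves (2).

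Let $M\ge\kappa^{-3/10}$. By (2), the two nonnegative quantities $\|y_{\overline u}-y_d\|_{C(\overline\Omega)}-\overline\delta$ and $\frac\kappa2\|\overline u\|_{L^2}^2$ are at most $C\kappa^{3/5}$. The second gives the upper bound for $\overline u$. The first shows that Theorem 3 applies to $\overline u$ in configuration (A), if $\lambda$ is a large fixed multiple of $\kappa^{1/10}$. Hence $\|\overline u\|_{L^2}\ge c\lambda^{-2}\ge c\kappa^{-1/5}$ for this target. □

**Remark 1** The states used for the upper bounds satisfy $|y|\le3$. Estimate (2) therefore remains valid if state constraints $y_1\le y\le y_2$ with $y_1\le-3$ and $y_2\ge3$ are added to $(\mathcal P)$.

**Remark 2** The order $M^{-2}$ cannot be improved even for $C^\infty$ targets. The sharpness of $\kappa^{3/5}$, and of $\alpha(t)$ for $t<\infty$, is proved here in the class $W^{2,\infty}$. We leave open whether higher smoothness improves these exponents, and what happens in domains with corners.

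## A Proof of Lemma 3

Let $T$ be the Taylor polynomial of degree five of $f$ at $0$, and fix a norm on the polynomials of degree at most five. Then $\|f-T\|_{C^6(\overline B)}\le Ca$. Let $A$ be a large constant depending only on $n$. If $\|T\|\le Aa$, the first alternative holds.

Otherwise divide $f$ by $\|T\|$, so that $\|T\|=1$ and $\|f-T\|_{C^6(\overline B)}\le C/A$. By equivalence of norms, for every $\xi\in\overline B$ there are $j\in\{0,\dots,5\}$ and a unit vector $e$ with $|\partial_e^jT(\xi)|\ge c$. The derivatives of $T$ are bounded. Hence there is $c_1=c_1(n)>0$ such that, for $A$ large, $\partial_{e'}^jf$ has no zero in the convex set $U=B\cap B(\xi,c_1)$, for any unit vector $e'$ with $|e'-e|\le c_1$.

By Rolle's theorem, $f$ has at most five zeros on each segment in $U$ of direction $e'$. The variation of $\mathbf 1_{\{f>0\}}$ in $U$ in the direction $e'$ is the integral of its variations along these segments ([1], Section 3.11), so it is at most $C$. Among the admissible directions $e'$ there is a basis of $\mathbb R^{n-1}$ whose determinant is bounded away from zero in terms of $n$. Thus $\{f>0\}$ has perimeter at most $C$ in $U$. A bounded number of such sets $U$ cover $B$. □
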